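# M-matrix roots of pentadiagonal matrices related to the beam operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pentadiagonal finite difference matrices of the clamped-clamped and clamped-free beam have positive inverses, although they are not M-matrices. This paper asks whether they are powers of M-matrices. For the clamped-clamped matrix $A$ of order $n$, the power $A^s$, $s>0$, is an M-matrix for every $n\ge5$ if and only if $s\le s_*$. The constant $s_*$ is a zero of an explicit integral and satisfies $1/30<s_*<1/29$. In particular, all negative real powers of $A$ are entrywise positive. The same constant decides which fractional powers of the clamped operator $d^4/dx^4$ on $(0,1)$ generate positive semigroups. For all sufficiently large $n$, no root of the clamped-free matrix is an M-matrix.

**Keywords.** pentadiagonal matrices, M-matrix, matrix roots, finite difference, beam equation, positive semigroup

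## 1 Introduction

Finite difference approximations of beam problems lead to pentadiagonal matrices, and the analysis of nonlinear solvers often depends on the signs of the entries of their inverses. For second-order problems these signs come from the theory of M-matrices. Here an M-matrix is a real matrix with nonpositive off-diagonal entries whose eigenvalues have positive real parts. Fourth-order difference matrices are outside this class.

Positivity of the flexibility matrices of beams goes back to Gantmacher and Krein [2]. Factorizations into several different M-matrices were used to prove inverse positivity in [3, 4]. Roots of M-matrices are treated in [5], and nonnegative matrices with nonnegative roots of all orders are discussed in [6]. Even total positivity does not imply that the fractional powers of a matrix are nonnegative; see [7].

For the clamped operator $\mathcal L=d^4/dx^4$, the resolvent $(\mathcal L+t)^{-1}$ is positivity preserving only for a bounded range of $t$ [8]. Biharmonic semigroups are in general at best eventually positive [9, 10]. The square root of $\mathcal L$ was studied by Russell [11].

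The closest earlier work is that of Kurmanbek, Erlangga and Amanbek [1], on a fixed-point iteration for $\phi''''=Ke^{-\phi}$. Their clamped-clamped matrix is

$$
A=\begin{bmatrix}
7&-4&1&&\\
-4&6&-4&\ddots&\\
1&\ddots&\ddots&\ddots&1\\
&\ddots&-4&6&-4\\
&&1&-4&7
\end{bmatrix}\in\mathbb R^{n\times n},\qquad n\ge5 .
$$

Their clamped-free matrix $\widetilde A$ has the same first $n-2$ rows, and its last two rows end in $(1,-4,5,-2)$ and $(2,-4,2)$. They compute both inverses and show that these are positive. They also write $A^{-1}=T^{-1}MT^{-1}$ with the M-matrix $T=\operatorname{tridiag}(-1,2,-1)$, and observe that the middle factor is not an M-matrix.

The hinged beam has the matrix $T^2$, which is a power of a single M-matrix. We ask whether the same is true of $A$ and $\widetilde A$. We have not found this question in the literature. The answer depends on the boundary conditions.

- The matrix $A$ is the $m$-th power of an M-matrix for every $n\ge5$ if and only if $m\ge30$. The sharp real exponent is the first positive zero $s_*$ of
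$$
F(s)=2\int_0^\infty(\sqrt2k)^{4s}k^4f(k)\,dk,\qquad f(k)=\frac{\sin k\cosh k-\cos k\sinh k}{\sinh^2k-\sin^2k}. \tag{1}
$$
- The positivity of $A^{-1}$ extends to $A^{-r}$ for every real $r>0$ and every $n\ge5$.
- For $s>0$, the semigroup $e^{-t\mathcal L^s}$ is positivity preserving if and only if $s\le s_*$.
- For all sufficiently large $n$, the matrix $\widetilde A$ is not a power of any M-matrix.

The usual proof that a fractional power inherits a sign pattern averages positive resolvents. Here the resolvents change sign, so the cancellation in the average has to be estimated. We rotate the contour in the dominant part of the resolvent and bound the remainder uniformly in $n$.

Section 2 contains preliminaries. Sections 3 and 4 treat the clamped-free and clamped-clamped matrices. Section 5 lists the numerical values used in the proofs, and Section 6 concludes.

## 2 Preliminaries

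Let $M$ have its spectrum in the open right half-plane. For $j\ne l$ and $0<s<1$, the standard integral representations of the principal power and logarithm give

$$
(M^s)_{jl}=-\frac{\sin\pi s}{\pi}\int_0^\infty t^s(M+t)^{-1}_{jl}\,dt,\qquad
(\log M)_{jl}=-\int_0^\infty(M+t)^{-1}_{jl}\,dt. \tag{2}
$$

If $M$ is an M-matrix, then $(M+t)^{-1}\ge0$, so both entries are nonpositive (cf. [5]).

Write $\delta^2u_j=u_{j+1}-2u_j+u_{j-1}$ and $\dot u_j=(u_{j+1}-u_{j-1})/2$. Both matrices represent $\delta^4$ with $u_0=\dot u_0=0$. The conditions at the other end are

- $u_N=\dot u_N=0$ for $A$, with $N=n+1$;
- $\delta^2u_N=\delta^2\dot u_N=0$ for $\widetilde A$, with $N=n$.

Let $\lambda=\zeta^2$, $\cosh\theta_\pm=1\pm\zeta/2$ and $\sigma_\pm=\sinh\theta_\pm$, so that $\sigma_\pm^2=\zeta^2/4\pm\zeta$. Four solutions of $\delta^4u=\lambda u$ are

$$
\begin{aligned}
E_j&=\tfrac12(\cosh j\theta_++\cosh j\theta_-),&
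O_j&=\tfrac12\Big(\frac{\sinh j\theta_+}{\sigma_+}+\frac{\sinh j\theta_-}{\sigma_-}\Big),\\
P_j&=\tfrac1\zeta(\cosh j\theta_+-\cosh j\theta_-),&
Q_j&=\tfrac1\zeta\Big(\frac{\sinh j\theta_+}{\sigma_+}-\frac{\sinh j\theta_-}{\sigma_-}\Big).
\end{aligned}
$$

They satisfy $\delta^2P=2E$, $\delta^2Q=2O$, $\dot Q=P$ and $\dot O=E$. For $j\ge1$, the classical expansions of the Chebyshev polynomials about $1$ show that all four are polynomials in $\lambda$ with nonnegative coefficients. In particular,

$$
P_j=\sum_{m\ge0}\frac{j}{2m+1}\binom{j+2m}{4m+1}\lambda^m,\qquad
Q_j=2\sum_{m\ge0}\binom{j+2m+1}{4m+3}\lambda^m .
$$

Put $X_j=P_j/j^2$, $Y_j=Q_j/j^2$ and $y_j=Y_j|_{\lambda=0}=(j^2-1)/(3j)$. Comparing coefficients gives

$$
X_j\ge1,\qquad y_j\le Y_j\le y_jX_j,\qquad X_j-1\le\frac{\lambda j^3}{120}Y_j\qquad(\lambda\ge0). \tag{3}
$$

The solutions with $u_0=\dot u_0=0$ are the combinations of $P$ and $Q$. Let $Q_j^+=Q_j$ for $j\ge0$ and $Q_j^+=0$ otherwise. Since $Q_0=Q_{\pm1}=0$ and $Q_2=2$, we have $(\delta^4-\lambda)Q^+=2e_0$. Hence the $m$-th column of $(A-\lambda)^{-1}$ or $(\widetilde A-\lambda)^{-1}$ has the form

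$$
\alpha P_j+\alpha'Q_j+\tfrac12Q^+_{j-m}. \tag{4}
$$

**Lemma 2.1.** *The eigenvalues of $A$ and $\widetilde A$ are positive and simple. If an $m$-th root of either matrix is an M-matrix, then it is the principal root.*

*Proof.* The matrix $A=T^2+2e_1e_1^T+2e_ne_n^T$ is positive definite. So is the symmetric matrix $\operatorname{diag}(1,\dots,1,\frac12)\widetilde A$, whose quadratic form is $2u_1^2+\sum_{j=1}^{n-1}(\delta^2u_j)^2$. Thus both matrices are diagonalizable with positive eigenvalues.

An eigenvector $\alpha P+\alpha'Q$ satisfies $\alpha P_N+\alpha'Q_N=0$ for $A$, and $\alpha E_N+\alpha'O_N=0$ for $\widetilde A$. Since $P_N,E_N>0$ for $\lambda>0$, the eigenvalues are simple. A real root therefore has the same real eigenvectors, and so has real eigenvalues. For an M-matrix these are positive. ∎

For $\lambda=-t<0$ we take $\zeta=\mathrm i\sqrt t$ and $\theta_\pm=a\pm\mathrm ib$ with $a>0$. Put $c=\operatorname{sech}a$. Then $\cos b=c$ and $b=\operatorname{gd}a:=\int_0^a\operatorname{sech}x\,dx$, and

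$$
\sigma_\pm=(c\pm\mathrm i)\sinh a,\qquad t=4\sinh^2a\tanh^2a,\qquad dt=8c(1+c^2)\sinh^3a\,da. \tag{5}
$$

We write $k=Na$ and $k'=Nb$. Note that $0\le k-k'\le ka^2/6$.

## 3 The clamped-free case

**Theorem 3.1.** *As $n\to\infty$,*

$$
n^3(\log\widetilde A)_{1n}\longrightarrow-8\int_0^\infty k\arctan\frac{\cos k}{\cosh k}\,dk>0 .
$$

*Consequently, for each sufficiently large $n$, no root of $\widetilde A$ is an M-matrix, and $\widetilde A^{-r}$ has a negative entry for all sufficiently small $r>0$.*

*Proof.* Take $m=N=n$ in (4). The conditions at the free end read $\alpha E_N+\alpha'O_N=0$ and $\alpha\dot E_N+\alpha'E_N=-\frac14$. Since $P_1=1$ and $Q_1=0$,

$$
(\widetilde A+t)^{-1}_{1n}=\frac{O_N}{4(E_N^2-\dot E_NO_N)}
=\frac{c\sinh k\cos k'+\cosh k\sin k'}{4\sinh a\,(\cosh^2k+c^2\cos^2k')} .
$$

Insert this in (2) and use (5) with $a=k/n$. After multiplication by $n^3$, the integrand in $k$ is bounded by a constant times $k^2e^{k/5}/\cosh k$. By dominated convergence,

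$$
n^3(\log\widetilde A)_{1n}\longrightarrow-4\int_0^\infty k^2\,\frac{\sinh k\cos k+\cosh k\sin k}{\cosh^2k+\cos^2k}\,dk .
$$

The fraction is the derivative of $-\arctan(\cos k/\cosh k)$, so integration by parts gives the stated limit.

To find its sign, expand $1/\cosh k$ in exponentials:

$$
\int_0^\infty\frac{k\cos k}{\cosh k}\,dk=2\sum_{m\ge1}(-1)^m\frac{(2m+1)^2-1}{((2m+1)^2+1)^2}
\le2\Big(-\frac8{100}+\frac{24}{676}\Big)<-0.08 .
$$

We have $\arctan x\le x$ for $x\ge0$ and $\arctan x\le x+|x|^3/3$ for $x<0$. The cubic term contributes at most $\frac83\int_{\pi/2}^\infty ke^{-3k}dk<0.02$. Hence the limit is positive.

If $\widetilde A=M^m$ with an M-matrix $M$, then $\log\widetilde A=m\log M$ by Lemma 2.1. By (2) its off-diagonal entries are nonpositive, which is impossible for large $n$. Finally, $\widetilde A^{-r}=I-r\log\widetilde A+O(r^2)$. ∎

## 4 The clamped-clamped case

In this section $N=n+1\ge6$. In Lemmas 4.1–4.4 we assume $0\le s\le1/29$, so that $\sin\pi s<0.1082$ and $\cos\pi s>0.994$.

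By symmetry it suffices to consider the entries $(j,N-l)$ with $j,l\ge1$ and $j+l\le N-1$. Define

$$
J_{jl}(s)=\frac{N^{5+4s}}{4j^2l^2}\int_0^\infty t^s(A+t)^{-1}_{j,N-l}\,dt,\qquad
V=X_jY_l+Y_jX_l,\qquad \nu=y_j+y_l\le\frac N3 .
$$

Our aim is to show that $J_{jl}(s)>F(s)$. We use the abbreviations

$$
q=e^{-k},\qquad S=c\sin k',\qquad C=\cos k',\qquad D=\sinh^2k-S^2 .
$$

**Lemma 4.1.** *With $X$, $Y$ and $V$ evaluated at $\lambda=-t$,*

$$
\frac{(A+t)^{-1}_{j,N-l}}{j^2l^2}=\frac{\tanh a}{2}\Big[f_1X_jX_l-(1+c^2)\sinh a\,f_2V+(1+c^2)\sinh^2a\,f_3Y_jY_l\Big], \tag{6}
$$

*where $f_{1,3}=(S\cosh k\mp C\sinh k)/D$ and $f_2=\sinh k\sin k'/D$.*

*Proof.* Take $m=N-l$ in (4). The conditions at $N$ are $\alpha P_N+\alpha'Q_N=-Q_l/2$ and $\alpha\dot P_N+\alpha'P_N=-P_l/2$. Thus, for $j+l\le N$,

$$
(A-\lambda)^{-1}_{j,N-l}=\frac{Q_NP_jP_l-P_N(P_jQ_l+Q_jP_l)+\dot P_NQ_jQ_l}{2(P_N^2-\dot P_NQ_N)}. \tag{7}
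$$

At $\lambda=-t$, (5) gives

$$
P_N=\frac{2Df_2}{\sqrt t},\qquad Q_N=\frac{2Df_1}{\sqrt t\,(1+c^2)\sinh a},\qquad \dot P_N=\frac{2Df_3\sinh a}{\sqrt t} .
$$

Hence $P_N^2-\dot P_NQ_N=4D/(t(1+c^2))$, and (6) follows. ∎

We now separate the terms of order $e^{-k}$. With $\rho=1-q^2+4S^2$, a direct calculation gives

$$
\begin{aligned}
f_{1,3}&=2q(S\mp C)+R_{1,3},&R_{1,3}&=\frac q{2D}\big(2S+(S\mp C)\rho\big),\\
f_2&=2q\sin k'+R_2,&R_2&=\frac q{2D}\,\rho\sin k' .
\end{aligned} \tag{8}
$$

Accordingly, $J_{jl}=J^0+J^1$, where $J^1$ collects the terms containing $R_1,R_2,R_3$.

**Lemma 4.2.** $\displaystyle J^0\ge-\Gamma(5+4s)\sin\pi s+\frac{97}{N^2}+\frac{57\nu}{N}$.

*Proof.* (i) *Rotation of the contour.* For $\zeta$ in the first quadrant, choose $\operatorname{Re}\theta_\pm>0$ and put

$$
\kappa=\frac{\sigma_++\sigma_-}{\sigma_+-\sigma_-},\qquad
\Psi(\zeta)=\kappa\,\sigma_+e^{-N\theta_+}(X_j-\sigma_-Y_j)(X_l-\sigma_-Y_l).
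$$

At $\zeta=\mathrm i\sqrt t$ we have $\kappa=-\mathrm ic$. Comparing the coefficients of $X_jX_l$, $V$ and $Y_jY_l$ shows that the part of (6) defining $J^0$ equals $-\operatorname{Re}\Psi(\mathrm i\sqrt t)$.

The function $\Psi$ is analytic in the open quadrant and continuous on its closure. At infinity, $\kappa\sigma_+=O(1)$, $e^{-N\theta_+}=O(\zeta^{-N})$ and $X_j-\sigma_-Y_j=O(\zeta^{j-1})$. Thus $\Psi=O(\zeta^{-3})$, and Cauchy's theorem gives

$$
J^0=\frac{N^{5+4s}}2\operatorname{Re}\Big(e^{-\mathrm i\pi s}\int_0^\infty\zeta^{1+2s}\Psi(\zeta)\,d\zeta\Big).
$$

From now on $\zeta>0$ and $\theta=\theta_+>0$. The substitution $x=N\theta$ yields

$$
J^0=\int_0^\infty x^{4+4s}e^{-x}\,wL\,dx, \tag{9}
$$

where

$$
w=\Big(\frac\zeta{\theta^2}\Big)^{2+2s}\Big(1+\frac\zeta4\Big),\qquad
L=\operatorname{Re}\big[e^{-\mathrm i\pi s}\kappa(X_j-\sigma_-Y_j)(X_l-\sigma_-Y_l)\big].
$$

(ii) *The sign of $L$.* For $\zeta\ge4$ we have $\sigma_-\le0$ and $\kappa>0$, so $L>0$.

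For $\zeta<4$ we have $\theta_-=-\mathrm i\vartheta$ and $\sigma_-=-\mathrm i\varsigma$, where $\varsigma=\sin\vartheta=\sqrt{\zeta-\zeta^2/4}$. Note that $\varsigma\le2\tanh(\theta/2)\le\theta$. Also $\kappa=-\mathrm ie^{\mathrm i\eta}$ with $\eta=\arcsin(\zeta/4)$. Put $\gamma=\eta-\pi s$ and $\xi_j=\varsigma Y_j/X_j$. Then

$$
L=X_jX_l\big[(1-\xi_j\xi_l)\sin\gamma+(\xi_j+\xi_l)\cos\gamma\big], \tag{10}
$$

$$
\xi_j=\frac{\chi\sinh j\theta-\sin j\vartheta}{\cosh j\theta-\cos j\vartheta},\qquad\chi=\sqrt{\frac{4-\zeta}{4+\zeta}} .
$$

If $j\theta\le3$, then (3) gives $\xi_j\le j\theta/3\le1$. If $j\theta\ge3$, then $\sinh j\theta>10$, and so $\xi_j\le(10\chi+1)/9$. Therefore $0\le\xi_j\le11/9$ always, and $\xi_j\le1$ when $\zeta\ge1$. In particular, $L\ge0$ for $\zeta\ge1$.

(iii) *A lower bound for $\zeta\le2$.* We claim that

$$
L\ge\sin\gamma+0.6\,\varsigma V. \tag{11}
$$

Suppose first that $\gamma\ge0$. Since $\varsigma V=X_jX_l(\xi_j+\xi_l)$, (10) gives

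$$
L\ge\sin\gamma+\big(\cos\gamma-\tfrac12\max(\xi_j,\xi_l)\sin\gamma\big)\varsigma V .
$$

The bracket is at least $0.968-\frac{11}{72}$ for $\zeta\le1$, and at least $0.866-\frac14$ for $1\le\zeta\le2$. Both numbers exceed $0.6$.

Suppose next that $\gamma<0$. Then $\zeta<0.44$ and $\chi>0.89$. If $j\theta\ge3$, then $\xi_j\ge(\chi\sinh j\theta-1)/(\cosh j\theta+1)>\frac12$. If $j\theta\le3$, then (3) gives $X_j-1\le27\zeta^2Y_j/(120\varsigma^3)\le\varsigma Y_j$. In both cases $X_j-1\le2\varsigma Y_j$, and hence $X_jX_l-1\le2\varsigma V$. Therefore

$$
L\ge\sin\gamma+(\cos\gamma-2|\sin\gamma|)\varsigma V,
$$

and the bracket exceeds $0.77$. This proves (11).

(iv) *Integration.* From $1\le\zeta/\theta^2\le e^{\theta^2/12}$ we obtain $0\le\log w\le0.43\zeta$. For $\zeta\le2$ it follows that

$$
w\sin\gamma+\sin\pi s\ge w\Big(\frac\zeta4\cos\pi s-\log w\,\sin\pi s\Big)\ge\frac{\theta^2}5,
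\qquad
w\varsigma\ge\theta\Big(1+\frac\zeta4\Big)\sqrt{1-\frac\zeta4}\ge\theta .
$$

Since $V\ge\nu$ by (3), we conclude that

$$
wL\ge-\sin\pi s+\theta^2/5+0.6\,\nu\theta\qquad(\zeta\le2).
$$

For $\zeta>2$ we use $wL\ge0\ge-\sin\pi s$.

Because $N\ge6$, the range $\zeta\le2$ contains $1\le x\le7.9$. The lemma now follows from (9) and

$$
\int_1^{7.9}x^6e^{-x}dx>485,\qquad\int_1^{7.9}x^5e^{-x}dx>95 .\qquad∎
$$

To bound $J^1$, we introduce

$$
\Phi(z)=\frac{\sinh z}z,\qquad
v=\Big(\frac{\sinh a\tanh a}{a^2}\Big)^{2+2s}\frac{1+c^2}2,\qquad
\omega=\frac{\sinh^2a+\tanh^2a}{2a^2},
$$

$$
H(k)=\begin{cases}1.5\,e^{-k},&k\le2,\\ 4.5\,k^4e^{-3k},&k>2,\end{cases}
\qquad\Lambda(k)=e^{0.7\max(k-6,\,0)} .
$$

**Lemma 4.3.** *Let $\lambda=-t$ and $\Phi_0=\Phi((j+l)a)\le\Phi(k)$. Then:*

1. *$|X_jX_l-1|\le\frac12a\nu\Phi_0$, $\ |V|\le\nu\Phi_0$, and $|Y_jY_l|\le\frac14\nu^2\Phi_0$.*
2. *For every real $S$ with $|S|\le\sin\min(k,\pi/2)$, we have $D\ge\frac23k^4$ and $k^4q/D\le H(k)$.*
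3. *$v\max(1,\omega)\le\Lambda(k)$ and $|v-1|\le1.2\,a^2\Lambda(k)$.*

*Proof.* (1) We have $E_m=\cosh ma\cos mb$ and

$$
P_j=\sum_{|m|<j}(j-|m|)E_m,\qquad Q_j=2(P_{j-1}+P_{j-3}+\cdots).
$$

Hence $|X_j|\le\big(\frac{\sinh(ja/2)}{j\sinh(a/2)}\big)^2\le\Phi(ja)$, and consequently $|Y_j|\le y_j\Phi(ja)$.

Let $z=ma\ge0$. Concavity of $\operatorname{gd}$ gives $\operatorname{gd}z\le mb\le z$. Since $\cos\operatorname{gd}z=\operatorname{sech}z$,

$$
\frac{|E_m-1|}{\cosh z}=|\cos mb-\cos\operatorname{gd}z|\le\min(z-\operatorname{gd}z,\ 1+\operatorname{sech}z)\le\frac z2 .
$$

In the last step the first term is used for $z\le2.5$ and the second for $z\ge2.5$.

It follows that $|X_j-1|$ is at most $\frac12ay_j$ times the average of $\cosh ma$ over $0<m<j$ with weights $m(j-m)$. These weights are symmetric about $j/2$ and decrease away from it. By Chebyshev's sum inequality, the average is at most $\cosh(ja/2)\Phi(ja/2)=\Phi(ja)$.

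Finally, $\log\Phi$ is convex and vanishes at $0$, so $\Phi(ja)\Phi(la)\le\Phi_0$. The three bounds follow.

(2) The Taylor series gives $\sinh^2k-\sin^2k\ge\frac23k^4$. The function $\sinh^2k-1-\frac23k^4$ is increasing and is positive at $\pi/2$. This proves $D\ge\frac23k^4$. For $k\ge2$ we also have $q^2D\ge(1-6e^{-4})/4>1/4.5$.

(3) Let $a\le1$. Then $\sinh^2a\le a^2+0.39a^4$ and $\tanh^2a\le a^2/(1+\frac23a^2)\le a^2-0.4a^4$. Thus $\omega\le1$, and $v\le1$ by the arithmetic-geometric mean inequality. Moreover,

$$
v\ge(1-a^2/3)^{2.07}(1-a^2/2)\ge1-1.2a^2 .
$$

For $a\ge1$, the logarithmic derivatives of $v$ and $\omega$ are at most $2.07$ and $2$. Since $a\le k/6$, we get $v\max(1,\omega)\le e^{4.07(a-1)}\le\Lambda(k)$. This gives both bounds in that range. ∎

**Lemma 4.4.** *For all $n\ge5$,*

$$
J_{jl}(s)\ge F(s)+\frac8{N^2}+\frac{3\nu}N .
$$

*Moreover, $J_{jl}(s)\to F(s)$ whenever $N\to\infty$ and $(j+l)/N\to0$.*

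*Proof.* By (5) and (6),

$$
J^1=2\int_0^\infty(\sqrt2k)^{4s}k^4v\Big[R_1X_jX_l-(1+c^2)\sinh a\,R_2V+(1+c^2)\sinh^2a\,R_3Y_jY_l\Big]dk. \tag{12}
$$

The same formula with $f_1,f_2,f_3$ in place of $R_1,R_2,R_3$ gives $J_{jl}$.

For fixed $k$, regard $R_1$ as a function of $(S,C)$, and put $R=R_1(\sin k,\cos k)=f(k)-2e^{-k}(\sin k-\cos k)$. Integrating the exponential term in (1) explicitly, we find

$$
2\int_0^\infty(\sqrt2k)^{4s}k^4R\,dk=F(s)+\Gamma(5+4s)\sin\pi s. \tag{13}
$$

We compare (12) with (13) in two steps. Throughout we use $(\sqrt2k)^{4s}\le1+k/12$, which follows from the tangent line to $(\sqrt2k)^{4/29}$ at $k=2$. Since $0\le\rho\le5$ and $S^2+C^2\le1$, (8) and Lemma 4.3 give

$$
|2S+(S\mp C)\rho|\le\sqrt{74}<8.61,\qquad k^4|R_{1,3}|\le4.31H,\qquad k^4|R_2|\le2.5H .
$$

(i) *Replace the bracket in (12) by $R_1$.* We have $(1+c^2)\sinh a\le2a\omega$, $(1+c^2)\sinh^2a=2a^2\omega$ and $\nu\le N/3$. By Lemma 4.3, the error is at most

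$$
2\int_0^\infty\Big(1+\frac k{12}\Big)\Lambda H\,\Phi(k)\,\nu\Big(\frac{4.31a}2+5a+\frac{4.31a^2N}6\Big)dk\le\frac\nu N\,I_1,
$$

where

$$
I_1=\int_0^\infty\Big(1+\frac k{12}\Big)\Lambda\,e^kH\,(7.2+0.72k)\,dk .
$$

(ii) *Replace $vR_1$ by $R$.* The segment from $(S,C)$ to $(\sin k,\cos k)$ lies in the unit disc and satisfies the hypothesis of Lemma 4.3(2). On this segment,

$$
|2+\rho+8S(S-C)|\le16.7,\qquad 2|S|/D\le3/k^3 .
$$

Differentiating (8), we obtain

$$
2k^4|\partial_SR_1|\le(16.7+25.9k^{-3})H,\qquad2k^4|\partial_CR_1|\le5H .
$$

The increments along the segment satisfy

$$
|S-\sin k|\le a^2\Big(\frac{\min(1,k)}2+\frac k6\Big),\qquad|C-\cos k|\le\frac{a^2k}6 .
$$

Together with the bound on $|v-1|$, this gives

$$
2k^4|vR_1-R|\le a^2\Lambda H\Big[10.35+16.7\Big(\frac12+\frac k6\Big)+\frac{17.3}{k^2}+\frac{5k}6\Big].
$$

Hence the error is at most $I_2/N^2$, where

$$
I_2=\int_0^\infty\Big(1+\frac k{12}\Big)\Lambda H\,(18+19k^2+4k^3)\,dk .
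$$

Section 5 shows that $I_1<54$ and $I_2<89$. Adding the resulting lower bound for $J^1$ to Lemma 4.2 proves the inequality.

For the limit, use the formula (12) for $J_{jl}$ itself. For fixed $k$ we have $a\nu\to0$, so by Lemma 4.3 the integrand tends to that of (1). When $j+l\le N/4$, it is bounded by a polynomial in $k$ times $\Lambda e^{9k/4}H$, which is integrable. Dominated convergence completes the proof. ∎

It remains to locate the zero of $F$.

**Lemma 4.5.** *There is a number $s_*\in(1/30,1/29)$ such that $F>0$ on $[0,s_*)$ and $F<0$ on $(s_*,1/29]$.*

*Proof.* Let $\mu_1<\mu_2<\cdots$ be the positive roots of $\cos\mu\cosh\mu=1$, so that the $\mu_m^4$ are the eigenvalues of $\mathcal L$. Classically, the nonzero roots of $\sinh k+\sin k$ and $\sinh k-\sin k$ are simple. They are given by $4k^4=-\mu_m^4$, with $m$ odd and $m$ even respectively. The Hadamard products of these two functions give

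$$
f(k)=\frac12\frac d{dk}\log\frac{\sinh k-\sin k}{\sinh k+\sin k}=\frac1k+\sum_{m\ge1}\frac{(-1)^m\,8k^3}{\mu_m^4+4k^4}.
$$

For $-4<p<-1$, termwise integration yields

$$
\int_0^\infty k^p\Big(f(k)-\frac1k\Big)dk=\frac{\pi\,2^{-p/2}}{2\sin(\pi p/4)}\,Z(p),\qquad Z(p)=\sum_{m\ge1}(-1)^{m+1}\mu_m^p .
$$

Splitting the integral at $k=1$ shows that the left side is the meromorphic continuation of $\int_0^\infty k^pf\,dk$ from $p>0$. Therefore

$$
F(s)=-\frac{\pi\,Z(4+4s)}{4\sin\pi s}, \tag{14}
$$

where $Z$ is continued analytically. In particular, $Z(4)=0$.

Put $\hat\mu_m=(m+\frac12)\pi$. Then $\mu_m-\hat\mu_m=(-1)^{m+1}\arcsin(\operatorname{sech}\mu_m)$, which is exponentially small. Let $\beta(z)=1-3^{-z}+5^{-z}-\cdots$ be Dirichlet's beta function. We have $\sum_{m\ge1}(-1)^{m+1}\hat\mu_m^p=(\pi/2)^p(1-\beta(-p))$. The functional equation of $\beta$ then gives $Z=Z_1-Z_2+Z_3$ for real $p>0$, where

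$$
Z_1=\Big(\frac\pi2\Big)^p,\qquad
Z_2=\frac2\pi\cos\frac{\pi p}2\,\Gamma(p+1)\beta(p+1),\qquad
Z_3=\sum_{m\ge1}|\mu_m^p-\hat\mu_m^p| .
$$

Let $4\le p\le4+4/29$. The function $Z_1$ and every term of $Z_3$ are convex. The first term of $Z_3$ has second derivative

$$
\int_{\hat\mu_1}^{\mu_1}x^{p-1}(p\log^2x+2\log x)\,dx>20 .
$$

On the other hand, $0<Z_2<19$, $0<(\log Z_2)'<1.6$ and $(\log Z_2)''<-\pi^2/4+0.25<-2$. Hence $Z_2''<11$, and $Z$ is strictly convex on this interval.

By Table 2, $Z(4+4/30)<0<Z(4+4/29)$. Since $Z(4)=0$, convexity shows that $Z'(4)<0$ and that $Z$ has exactly one further zero in the interval. The lemma follows from (14). ∎

We can now prove the main result.

**Theorem 4.6.** *Let $A$ be the clamped-clamped matrix of order $n\ge5$.*

1. *For $0<s\le s_*$, the matrix $A^s$ is an M-matrix. All off-diagonal entries of $A^s$ and of $\log A$ are negative.*
2. *For each $s>s_*$, the matrix $A^s$ is not an M-matrix once $n$ is sufficiently large.*
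3. *All entries of $A^{-r}$ are positive, for every real $r>0$.*
4. *For a positive integer $m$, the matrix $A$ is the $m$-th power of an M-matrix for every $n\ge5$ if and only if $m\ge30$.*

*Proof.* For $0\le s\le s_*$, Lemmas 4.4 and 4.5 give $J_{jl}(s)>0$. By (2), the off-diagonal entries of $A^s$ ($s>0$) and of $\log A$ are negative. Since $A^s$ is positive definite, part 1 follows.

For $s_*<s\le1/29$, we have $J_{11}(s)\to F(s)<0$. Thus $(A^s)_{1n}>0$ for large $n$. If $A^{s'}$ were an M-matrix for some $s'>s$, then (2), applied to $M=A^{s'}$, would give $(A^s)_{1n}\le0$. This proves part 2.

The matrix $-r\log A$ has positive off-diagonal entries, so its exponential $A^{-r}$ is positive. This is part 3. Part 4 follows from parts 1 and 2, Lemma 2.1, and $1/30<s_*<1/29$. ∎

The same exponent governs the differential operator.

**Theorem 4.7.** *Let $\mathcal L=d^4/dx^4$ in $L^2(0,1)$, with domain $H^4\cap H_0^2$, and let $s>0$. Then $e^{-t\mathcal L^s}$ is positivity preserving for all $t>0$ if and only if $s\le s_*$. Moreover, $\mathcal L^{-r}$ is positivity preserving for every $r>0$.*

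*Proof.* Let $K_N$ be the integral operator whose kernel equals $N^{-3}(A^{-1})_{jl}$ on the square of side $1/N$ centred at $(j/N,l/N)$, and is zero elsewhere. It acts as $(N^4A)^{-1}$ on the corresponding step functions, and as zero on their orthogonal complement.

By (7) with $\lambda=0$, these kernels converge uniformly to the Green function of $\mathcal L$. Hence $g(K_N)\to g(\mathcal L^{-1})$ in norm for every continuous $g$ on $[0,\infty)$. Take $g(z)=\exp(-tz^{-s})$ with $g(0)=0$, and then $g(z)=z^r$. Parts 1 and 3 of Theorem 4.6 give the two positivity assertions.

Conversely, suppose that the semigroup is positivity preserving for some $s>s_*$. By Bochner subordination [12], the semigroup for any smaller exponent is an average of the one for exponent $s$. We may therefore assume $s\le1/29$. Differentiating at $t=0$ gives

$$
\langle\mathcal L^s\phi,\psi\rangle\le0
$$

for all nonnegative $\phi,\psi\in C_c^\infty(0,1)$ with disjoint supports.

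By (2) and Lemmas 4.4 and 4.5, there are $\varepsilon\in(0,\frac14)$ and $c_0>0$ such that, for all large $N$,

$$
(A^s)_{j,N-l}\ge c_0\,j^2l^2N^{-5-4s}\qquad(j,l\le\varepsilon N).
$$

Choose nonzero $\phi$ and $\psi$ as above, supported in $(0,\varepsilon)$ and $(1-\varepsilon,1)$. Let $\phi_N,\psi_N$ be the step functions given by their grid values. Since $N^4A\phi_N\to\phi''''$ in $L^2$,

$$
(N^4A)^s\phi_N=K_N^{1-s}(N^4A\phi_N)\longrightarrow\mathcal L^s\phi .
$$

Pairing with $\psi_N$ and passing to the limit gives

$$
\langle\mathcal L^s\phi,\psi\rangle\ge c_0\int_0^1x^2\phi\,dx\int_0^1(1-x)^2\psi\,dx>0,
$$

a contradiction. ∎

## 5 Numerical Results

This section records the constants used in Lemmas 4.4 and 4.5. They require only elementary integrals, values of $\Gamma$, and rapidly convergent series.

**Table 1.** Upper bounds for the moments of $H$.

| $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
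| $\int_0^\infty k^mH\,dk$ | 1.43 | 1.23 | 1.87 | 3.86 | 9.71 |
| $\int_0^\infty k^me^kH\,dk$ | 5.13 | 9.63 | 26.52 | | |

With $\Lambda$ replaced by $1$, Table 1 bounds $I_1$ by $51.3$ and $I_2$ by $88$. The factor $\Lambda$ matters only for $k\ge6$. At $k=6$ the two integrands are less than $0.62$ and $0.21$. Beyond this point their logarithmic derivatives are at most $-0.3$ and $-0.9$. The two tails are therefore less than $2.1$ and $0.3$, which gives $I_1<54$ and $I_2<89$.

For $m=1,\dots,5$, the differences $|\mu_m-\hat\mu_m|$ are

$$
1.765176\cdot10^{-2},\quad7.7701\cdot10^{-4},\quad3.355\cdot10^{-5},\quad1.45\cdot10^{-6},\quad6.3\cdot10^{-8}.
$$

The terms of $Z_3$ with $m\ge6$ sum to less than $2\cdot10^{-4}$ in the range considered. This leads to Table 2, in which each $Z_i$ is accurate to within $10^{-3}$.

**Table 2.** Values of $Z(4+4s)=Z_1-Z_2+Z_3$.

| $s$ | $Z_1$ | $Z_2$ | $Z_3$ | $Z$ |
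|---|---|---|---|---|
| $1/30$ | 6.466 | 18.243 | 11.771 | $-0.006$ |
| $1/29$ | 6.479 | 18.344 | 11.875 | $0.010$ |

Interpolation gives $s_*\approx0.0338$. Only the enclosure $1/30<s_*<1/29$ is used in the proofs.

## 6 Conclusion

For every $n\ge5$, the clamped-clamped beam matrix is the thirtieth power of an M-matrix, and no smaller integer works for all such $n$. This explains the positivity of its inverse and extends it to all negative powers. The sharp exponent is a zero of the alternating zeta function of the beam frequencies, and it is also sharp for the differential operator.

The clamped-free matrix has no M-matrix root when $n$ is large, although its inverse is positive too. We have not determined the exact set of $r$ for which $\widetilde A^{-r}$ is positive, nor the largest admissible exponent for $A$ at a fixed $n$.
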